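# On the Hybrid Minimum Principle for Left Invariant Systems on Locally Convex Lie Groups

Claude

*Autonomous unpublished manuscript*

***Abstract.*** This paper establishes the Hybrid Minimum Principle (HMP) for left invariant hybrid systems with finitely many switchings on a Lie group modelled on an arbitrary locally convex space, such as a diffeomorphism group. Three hypotheses are used. First, constant controls generate one parameter subgroups. Second, in each discrete state either the manifold to be reached has finite codimension, or the velocities contain a Lipschitz graph of finite codimension on which the loss is Lipschitz. Third, each set which forces a switching is met transversally or is locally a coset. No controllability hypothesis is needed. Two converses are proved. On separable metrizable locally $\mu$-convex groups with an exponential function, every terminal manifold of infinite codimension admits a counterexample. In finite dimensions, a switching hypersurface allows transversality to be dropped for all left invariant systems exactly when it is locally a coset.

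## I. Introduction

Lie groups are the state spaces of many mechanical systems, and the Minimum Principle for left invariant systems on finite dimensional groups is classical, see e.g. [1], [2]. The state of a fluid or of a deforming shape also lies in a Lie group, but one modelled on a Fréchet space, see [3], [4].

Necessary conditions for finite dimensional hybrid systems are given in [5]–[9]. In particular, Taringoo and Caines [8, Theorem 3] obtain the Hybrid Minimum Principle (HMP) on a finite dimensional Lie group. They assume one transversal switching, a compact control set, a free final state and controllability. If trajectories may cross a switching manifold without switching, the HMP reduces to the classical principle [10]. When contact forces the switching, this reduction no longer applies directly, and transversality is normally assumed, see [11], [14]. For time crisis problems it is relaxed in [12]. Clark and Oprea [13] take cosets of normal subgroups as switching manifolds in order to reduce the adjoint jump condition.

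In infinite dimensions the Minimum Principle can fail [15]. It holds in Banach spaces under a finite codimensionality condition [16], [17], and on certain reflexive Banach manifolds for normally compact constraints [18]. Minimizers without multipliers occur on Sobolev diffeomorphism groups [19]. Beyond Banach spaces, the inverse function theorem and the standard theory of differential equations are lost [20]. In that setting [21] studies smooth geodesics and [22] studies reachable sets. We know of no earlier Minimum Principle on general locally convex Lie groups.

In this paper we prove the HMP for left invariant systems on any such group, under the three hypotheses listed in the abstract (Theorem 1). Control sets are arbitrary, and state jumps and terminal constraints are allowed. Switching and terminal manifolds may have infinite codimension if the preceding discrete state lacks only finitely many directions of actuation. Cosets of any codimension may be met tangentially.

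The use of packets of needle variations and of Brouwer's theorem goes back to [23], and the role of finite codimension in separation is familiar from [16], [17]. The new ingredient is one additional needle which solves the infinite dimensional part of a constraint exactly. Its construction requires only a finite dimensional differential equation.

The final sections examine the hypotheses. On a large class of groups, Theorem 2 characterizes the terminal manifolds for which the HMP always holds. Example 1 shows that the Banach space condition of [16], [17], which allows more systems than ours, is insufficient on Fréchet groups. Theorem 3 characterizes the finite dimensional switching hypersurfaces which need no transversality. We close with an example on a diffeomorphism group.

## II. Hybrid Systems

Locally convex spaces are real and Hausdorff, and need not be complete. Seminorms and elements of dual spaces are always continuous. A map is $C^k$ if its iterated directional derivatives up to order $k$ exist and are jointly continuous, see [3], [4]. A *submanifold* is a subset which, near each of its points, some chart straightens to a closed linear subspace. We use two standard facts.

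**(F1)** If $\Phi$ is $C^1$, then $(\Phi(x+\epsilon v)-\Phi(x))/\epsilon$, given the value $d\Phi(x)v$ at $\epsilon=0$, is continuous in $(x,v,\epsilon)$. Indeed, for small $\epsilon$ it equals $\int_0^1d\Phi(x+s\epsilon v)v\,ds$.

**(F2)** Let $\Phi(x,v)$ be smooth and linear in $v$. Given $x_0$ and a seminorm $p$, there is a seminorm $q$ such that, for $x,x'$ near $x_0$ and all $v$,
$$p(\Phi(x,v))\le q(v),\qquad p(\Phi(x,v)-\Phi(x',v))\le q(x-x')\,q(v).$$
This follows from the continuity of $\Phi$ and $\partial_x\Phi$, homogeneity, and integration along a segment.

An *arc* is a continuous curve on a compact interval which is differentiable almost everywhere and, in charts, locally Lipschitz for each seminorm. By (F1) and (F2), smooth maps take arcs to arcs. In finite dimensions the arcs are the Lipschitz curves.

**Definition 1.** A *hybrid system* on a manifold $\mathcal X$, with discrete state sequence $0,1,\dots,L$, consists of an initial state $a_0$ and, for each $i$:

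- a set $U_i$ of control values and a controlled vector field $f_i(x,u)$;
- a submanifold $S_i$, called a *switching manifold* if $i<L$ and the *terminal manifold* if $i=L$;
- a closed set $\Sigma_i$ on which the discrete state $i$ cannot persist;
- if $i<L$, a $C^1$ *jump map* $\zeta_i:S_i\to\mathcal X$.

**Definition 2.** A *hybrid trajectory* consists of times $t_0<\dots<t_{L+1}$, a control with $u(t)\in U_i$ on $[t_i,t_{i+1})$, and arcs $g_i$ on $[t_i,t_{i+1}]$ satisfying $\dot g_i=f_i(g_i,u)$ a.e. Their end points $a_i=g_i(t_i)$ and $b_i=g_i(t_{i+1})$, with $a_0$ the given initial state, must satisfy
$$b_i\in S_i,\qquad a_{i+1}=\zeta_i(b_i),$$
and $g_i(t)\notin\Sigma_i$ must hold for $t_i<t<t_{i+1}$.

If $S_i\subset\Sigma_i$, the switching is autonomous and occurs at the first contact with $S_i$. If $\Sigma_i=\emptyset$, it is controlled.

**Definition 3.** Let $l_i$ be real valued loss functions and let $h:S_L\to\mathbb R$ be $C^1$. The *Hybrid Optimal Control Problem* (HOCP) is to minimize
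$$J=\sum_{i=0}^L\int_{t_i}^{t_{i+1}}l_i(g_i(t),u(t))\,dt+h(b_L)$$
over the hybrid trajectories with given $t_0$ and $t_{L+1}=t_f$ whose integrands lie in $L_\infty$.

Fixing the discrete sequence loses nothing, since a trajectory which is optimal among all sequences is optimal for its own. For continuous finite dimensional data and compact $U_i\subset\mathbb R^m$, Filippov's lemma allows $u$ to be taken measurable.

## III. Control Systems on Lie Groups

### A. Lie Groups and Lie Algebras

Let $G$ be a Lie group modelled on a locally convex space, with identity $e$ and Lie algebra $\mathfrak g=T_eG$. We write $gX$ and $Xg$ for the left and right translates of a tangent vector $X$, so that $\mathrm{Ad}_g\xi=g\xi g^{-1}$.

The *velocity* of an arc is $\delta g=g^{-1}\dot g$. It is unchanged by left translation. For each seminorm $p$, the function $p(\delta g)$ is measurable, being an a.e. limit of continuous functions, and it is bounded by (F2).

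A chart $\chi$ at $e$ with values in $\mathfrak g$ is *normalized* if $\chi(e)=0$ and $d\chi(e)=\mathrm{id}$. Let $\Delta$ be a compact space, and let $c(\epsilon,\theta)\in G$ be defined for small $\epsilon>0$ and $\theta\in\Delta$. We write $c\simeq\xi$ if
$$c(\epsilon,\theta)=\chi^{-1}(\epsilon\,\Xi(\epsilon,\theta)),$$
where $\Xi$ is continuous on some $[0,\epsilon_0)\times\Delta$ and $\Xi(0,\theta)=\xi(\theta)$. In that case $c\to e$ uniformly as $\epsilon\to0$.

By (F1), this relation does not depend on the normalized chart. It also obeys the chain rule for $C^1$ maps, including maps defined on a submanifold containing $e$ and the values of $c$. In particular, if $c\simeq\xi$ and $c'\simeq\xi'$, then
$$cc'\simeq\xi+\xi',\qquad c^{-1}\simeq-\xi,\qquad gcg^{-1}\simeq\mathrm{Ad}_g\xi.\tag{1}$$

### B. Left Invariant Optimal Control Systems

An HOCP on $G$ is *left invariant* if its dynamics and losses have the form
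$$\delta g_i=f_i(u),\qquad l_i=l_i(u),$$
with $f_i:U_i\to\mathfrak g$. No invariance is required of $S_i$, $\Sigma_i$, $\zeta_i$ or $h$.

**Definition 4.** The discrete state $i$ is *finitely underactuated* if there exist a topological direct sum $\mathfrak g=D\oplus N$ with $\dim N<\infty$, a nonempty open set $O\subset D$, and controls $u_w\in U_i$, $w\in O$, such that
$$\psi(w):=f_i(u_w)-w\in N,$$
and the map $w\mapsto(\psi(w),l_i(u_w))$ is Lipschitz with respect to some seminorm.

The set $O$ may be arbitrarily small and unrelated to the optimal control. We denote the projection onto $D$ along $N$ by $\pi$, fix $w_*\in O$, and put $v_*=w_*+\psi(w_*)$. The following lemma replaces the inverse function theorem.

**Lemma 1.** *Let the state $i$ be finitely underactuated, and let $\gamma\simeq v_*-n$ with $n:\Delta\to N$. Then there is a continuous map $d:[0,\epsilon_0)\times\Delta\to N$, with $d(0,\cdot)=n$, which has the following property. Whenever $\epsilon>0$ and $d(\epsilon,\theta)=0$, a $C^1$ arc of duration $\epsilon$ with velocities in $f_i(U_i)$ joins $e$ to $\gamma(\epsilon,\theta)$. For small $\epsilon$ these arcs lie in any prescribed neighborhood of $e$.*

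*Proof.* A curve $\chi^{-1}(z(t))$ has velocity $\dot z+R(z,\dot z)$, where $R$ is smooth, linear in its second argument, and $R(0,\cdot)=0$. Write $\gamma=\chi^{-1}(\epsilon\Xi)$ and $w=\pi\Xi(\epsilon,\theta)$, so that $w=w_*$ at $\epsilon=0$. We seek the arc in the form
$$t\mapsto\chi^{-1}\big(\epsilon(sw+y(s))\big),\qquad s=t/\epsilon,\qquad y(s)=\int_0^s\omega,$$
with $\omega\in C([0,1],N)$. Its velocity is $w+\omega+R$, where $R=R(\epsilon(sw+y),w+\omega)$. This lies on the graph of $\psi$ provided that
$$\omega=\psi(w+\pi R)-(1-\pi)R.\tag{2}$$

Fix a norm on $N$, and let $B$ be the closed ball about $0$ of radius $|\psi(w_*)|+1$. Regard $R$ as a function of $\epsilon$ and of $(\theta,s,y,\omega)\in\Delta\times[0,1]\times B\times B$. Both $R$ and its partial derivatives in the finite dimensional variables $y,\omega$ are continuous and vanish at $\epsilon=0$. By compactness they tend to zero uniformly as $\epsilon\to0$.

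Hence, for small $\epsilon$, the right side of (2) is defined and continuous, takes values in $B$, and has Lipschitz constant at most $1/4$ in each of $y$ and $\omega$. Substituting $y=\int_0^s\omega$ gives a map of $C([0,1],B)$ into itself with contraction constant $1/2$. Its fixed point depends continuously on $(\epsilon,\theta)$ and equals $\psi(w_*)$ at $\epsilon=0$.

Put $d=w+y(1)-\Xi\in N$. Then $d(0,\cdot)=n$, and $d=0$ means that the arc ends at $\gamma$. The last assertion follows from the form of the arc. ∎

## IV. The Hybrid Minimum Principle on Lie Groups

### A. Hypotheses and Main Result

Fix an optimal trajectory with control $u^o$. Its $i$th arc has two *ends* $(t_*,x,M)$, namely
$$(t_i,\ a_i,\ \zeta_{i-1}(S_{i-1}))\qquad\text{and}\qquad(t_{i+1},\ b_i,\ S_i).$$
At the initial end of the arc $g_0$ we take $M=\{a_0\}$. We assume:

***A1:*** Each $\xi\in f_i(U_i)$ generates a smooth one parameter subgroup $\exp(t\xi)$.

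***A2:*** For each $i$, either $T_{b_i}S_i$ has finite codimension in $T_{b_i}G$, or the state $i$ is finitely underactuated.

***A3:*** For each $i$ and each end of the $i$th arc, $x$ has an open neighborhood $V$ on which one of the following holds.

- **(T)** Some smooth $\phi:V\to\mathbb R$ vanishes on $(\Sigma_i\cup M)\cap V$ and satisfies $|\phi(g_i(t))|\ge\alpha|t-t_*|$ for $t$ near $t_*$, where $\alpha>0$.
- **(C)** $xy^{-1}z\in\Sigma_i$ for all $y\in M\cap V$ and $z\in\Sigma_i\cap V$.

Hypothesis ***A1*** holds on every regular Lie group [3]. Both ***A1*** and ***A2*** are automatic in finite dimensions.

Condition (T) is a weak form of transversality, while (C) places no restriction on the arc. Call a submanifold $S$ a *local coset* at $x\in S$ if $xy^{-1}z\in S$ for all $y,z\in S$ near $x$. Left and right cosets of Lie subgroups have this property. Condition (C) holds if, near $x$, the set $\Sigma_i$ is a local coset containing $M$. It also holds if $x\notin\Sigma_i$, or if $M=\{x\}$.

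Define the Hamiltonians
$$H_i(\lambda,\nu,u)=\langle\lambda,f_i(u)\rangle+\nu\,l_i(u).$$

**Theorem 1.** *Let $G$ be a Lie group modelled on a locally convex space. Suppose that an optimal trajectory of a left invariant HOCP on $G$ satisfies **A1**–**A3**. Then there exist $\nu\ge0$ and $\rho_0,\dots,\rho_L\in\mathfrak g^*$, not all zero, and a constant $H_*$, such that the adjoint processes $\lambda_i(t)=\rho_i\circ\mathrm{Ad}_{g_i(t)}$ have the following properties.*

*(i) For each $\xi\in\mathfrak g$, the function $\langle\lambda_i(t),\xi\rangle$ is Lipschitz and*
$$\frac d{dt}\langle\lambda_i(t),\xi\rangle=\langle\lambda_i(t),[f_i(u^o(t)),\xi]\rangle\quad\text{a.e.}$$

*(ii) For every $i$ and every $t\in[t_i,t_{i+1}]$,*
$$\inf_{u\in U_i}H_i(\lambda_i(t),\nu,u)=H_*,$$
*and for a.e. $t$ the infimum is attained at $u^o(t)$. In particular, the minimized Hamiltonian is continuous at the switching times.*

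*(iii) For $i<L$ and $X\in T_{b_i}S_i$,*
$$\langle\lambda_i(t_{i+1}),b_i^{-1}X\rangle=\langle\lambda_{i+1}(t_{i+1}),a_{i+1}^{-1}\,T\zeta_i(X)\rangle.$$

*(iv) For $X\in T_{b_L}S_L$,*
$$\langle\lambda_L(t_f),b_L^{-1}X\rangle=\nu\,dh(X).$$

We say that a trajectory *satisfies the HMP* if such multipliers exist.

**Corollary 1.** *Suppose in addition that $S_L=G$ and that each $S_i$, $i<L$, has codimension one. Suppose also that (T) holds at each $b_i$, $i<L$, with a function $\phi_i$ such that $d\phi_i(b_i)\ne0$. Then one may take $\nu=1$. At a switching with no state jump there is $\mu_i\in\mathbb R$ such that*
$$\lambda_i(t_{i+1})=\lambda_{i+1}(t_{i+1})+\mu_i\,d\phi_i(b_i)\circ TL_{b_i}.$$

For $\dim G<\infty$ and $L=1$ this is the HMP of [8, Theorem 3], without controllability or compactness of the control set. There $\Sigma_0=\Sigma_1$ is the closure of the switching hypersurface, whose edge the optimal trajectory is understood to avoid. Our bracket is that of left invariant vector fields; the opposite convention gives the minus sign in the adjoint equation of [8].

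The proof of Theorem 1 requires two more lemmas and a proposition.

### B. Control Needle Variation

In this subsection we consider a *free time Mayer problem*: all $l_i$ vanish and $t_{L+1}$ is unrestricted. Hypotheses ***A1***–***A3*** remain in force.

A *needle* on the arc $g=g_i$ is placed at a time $\tau\in(t_i,t_{i+1})$. It has width $\epsilon m(\theta)$, where the weight $m:\Delta\to[0,\infty)$ is continuous. Each needle has a *factor* $\beta\in G$ and a *vector* $v\in\mathfrak g$, and is of one of two kinds.

- An *insertion* of $u\in U_i$ suspends the optimal control at $\tau$, applies $u$ for the time $\epsilon m$, and then resumes. Here
$$\beta=g(\tau)\exp(\epsilon mf_i(u))\,g(\tau)^{-1},\qquad v=\mathrm{Ad}_{g(\tau)}f_i(u).$$
- A *deletion* omits the interval $[\tau,\tau+\epsilon m]$. It is allowed when $\delta g(\tau)$ exists and equals $f_i(u^o(\tau))$. Here
$$\beta=g(\tau)\,g(\tau+\epsilon m)^{-1},\qquad v=-\mathrm{Ad}_{g(\tau)}f_i(u^o(\tau)).$$

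Let $K_i$ be the convex cone of finite nonnegative combinations of these vectors.

**Lemma 2.** *Apply $n$ distinct needles in order of time, with a deletion last among needles at the same time. For small $\epsilon$ and any $c\in G$, the modified control has an arc from $ca_i$ to $c\beta_1\cdots\beta_nb_i$. Between the $j$th needle and the next, this arc is a time shift of $c\beta_1\cdots\beta_j\,g(t)$. Moreover, $\beta_j\simeq m_jv_j$.*

*Proof.* For small $\epsilon$ no deleted interval reaches a later needle time or $t_{i+1}$. Let the state just before a needle be $c'g(\tau)$. After an insertion the state is $c'g(\tau)\exp(\epsilon mf_i(u))=c'\beta g(\tau)$. For a deletion we have $c'g(\tau)=c'\beta g(\tau+\epsilon m)$. In both cases the arc continues as $c'\beta g(t)$, which has the same velocity as $g$.

Finally, $\beta_j=\Gamma(\epsilon m_j(\theta))$ for a continuous curve $\Gamma$ with $\Gamma(0)=e$ and derivative $v_j$ at $0$. This gives $\beta_j\simeq m_jv_j$. ∎

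The next lemma rules out unwanted switchings near the ends.

**Lemma 3.** *For each end $(t_*,x,M)$ of the $i$th arc there are a neighborhood $W$ of $e$ and $\eta>0$ such that*
$$c\in W,\quad cx\in M,\quad0<|t-t_*|\le\eta\quad\Longrightarrow\quad c\,g_i(t)\notin\Sigma_i.$$

*Proof.* Choose $W$ and $\eta$ so small that all the points involved lie in $V$ and the times $t$ lie in $(t_i,t_{i+1})$.

Under (C), take $y=cx$ and $z=cg_i(t)$. If $z\in\Sigma_i$, then $g_i(t)=xy^{-1}z\in\Sigma_i$, which is false.

Under (T), the Lipschitz function $\phi(cg_i(t))-\phi(g_i(t))$ vanishes at $t_*$. Its derivative is $\Phi(cg_i,\delta g_i)-\Phi(g_i,\delta g_i)$, where $\Phi(g,\xi)=d\phi(g\xi)$. By (F2) and the boundedness of $\delta g_i$, this derivative has modulus at most $\alpha/2$ once $W$ and $\eta$ are small. Hence $|\phi(cg_i(t))|\ge\alpha|t-t_*|/2>0$. ∎

Thus a transversal trajectory is perturbed only to transversal ones. Optimality among transversal trajectories, as in [8], is therefore enough when the optimal trajectory is itself transversal.

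Let $\mathfrak s_i=T_e(S_ib_i^{-1})$. Let $Z_i:\mathfrak s_i\to\mathfrak g$ and $h':\mathfrak s_L\to\mathbb R$ be the differentials at $e$ of
$$s\mapsto\zeta_i(sb_i)\,a_{i+1}^{-1}\qquad\text{and}\qquad s\mapsto h(sb_L).$$

**Proposition 1.** *There exist $\nu\ge0$ and $\rho_0,\dots,\rho_L\in\mathfrak g^*$, not all zero, such that*
$$\rho_i\ge0\text{ on }K_i,\qquad\rho_i=\rho_{i+1}\circ Z_i\text{ on }\mathfrak s_i\ \ (i<L),\qquad\rho_L=\nu h'\text{ on }\mathfrak s_L.\tag{3}$$

*Proof.* *Step 1: Separation.* A *variation* $\mathbf v$ consists of elements $k_i\in K_i$ and $\sigma_i\in\mathfrak s_i$, $0\le i\le L$, and a number $r\ge0$. With the convention $Z_{-1}\sigma_{-1}=0$, put
$$\Lambda\mathbf v=\Big((Z_{i-1}\sigma_{i-1}+k_i-\sigma_i)_{i=0}^L,\ h'\sigma_L+r\Big)\in E:=\mathfrak g^{L+1}\times\mathbb R.$$
The values of $\Lambda$ form a convex cone $K$.

If $K$ is not dense, the Hahn–Banach theorem gives a nonzero $(\rho_0,\dots,\rho_L,\nu)\in E^*$ which is nonnegative on $K$. Varying one entry of $\mathbf v$ at a time yields $\nu\ge0$ and (3). We therefore assume that $K$ is dense and derive a contradiction.

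*Step 2: The cone $K$ equals $E$.* We divide the indices into two types.

- An index $i$ is of *type I* if $\mathfrak s_i$ has finite codimension. Write $\mathfrak g=\mathfrak s_i\oplus N_i$. The projection $\pi_i$ onto $\mathfrak s_i$ is continuous because $\mathfrak s_i$ is closed. Put $k_i^*=0$.
- Otherwise $i$ is of *type II*, and the state $i$ is finitely underactuated. Fix $\tau_i\in(t_i,t_{i+1})$. With the data of Definition 4 for this state, put $A_i=\mathrm{Ad}_{g_i(\tau_i)}$, $N_i=A_iN$ and $k_i^*=A_iv_*$.

Let $\mathbf N=N_0\times\dots\times N_L$, $\mathbf N'=\mathbf N\times\mathbb R$ and $z^*=(k_0^*,\dots,k_L^*,0)$. For $z\in E$ near $z^*$, define a variation with $r=0$ recursively in $i$:
$$\begin{aligned}\text{type I:}\quad&k_i=0,\qquad\sigma_i=\pi_i(Z_{i-1}\sigma_{i-1}-z_i);\\ \text{type II:}\quad&\sigma_i=0,\qquad k_i=A_if_i(u_w),\qquad w=\pi A_i^{-1}(z_i-Z_{i-1}\sigma_{i-1}).\end{aligned}$$
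At $z=z^*$ all $\sigma_i$ vanish and $w=w_*$, so the recursion is defined and continuous near $z^*$. Let $\Theta(z)\in K$ be the image of this variation under $\Lambda$. Then $\Theta$ is continuous, $\Theta(z^*)=z^*$ and $\Theta(z)-z\in\mathbf N'$.

Given any $z\in E$, choose a net $z_\alpha\in K$ converging to $z-z^*$. The points $z_\alpha+\Theta(z-z_\alpha)$ are eventually defined, lie in $K\cap(z+\mathbf N')$, and converge to $z$. Thus $K$ meets every translate of $\mathbf N'$ in a dense convex subset. A dense convex subset of a finite dimensional affine space is the whole space. Hence $K=E$.

*Step 3: Reduction to a finite dimensional defect.* Let $\Delta\subset\mathbf N$ be a simplex with $0$ in its interior, or a point if $\mathbf N=0$. For each vertex $\theta$, choose a variation $\mathbf v(\theta)$ with $\Lambda\mathbf v(\theta)=(\theta,-1)-z^*$. Extend $\mathbf v$ affinely to $\Delta$. Then, for all $\theta\in\Delta$,
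$$Z_{i-1}\sigma_{i-1}+k_i+k_i^*-\sigma_i=\theta_i,\qquad h'\sigma_L\le-1.\tag{4}$$
Each $k_i(\theta)$ is a combination of the vectors of a fixed finite list of needles, with nonnegative affine weights. Let $P_i$ be the ordered product of their factors. By Lemma 2 and (1), $P_i\simeq k_i$.

We now construct, by induction on $i$, families $s_i(\epsilon,\theta)\in S_ib_i^{-1}$ and continuous *defects* $d_i(\epsilon,\theta)\in N_i$ such that
$$s_i\simeq\sigma_i,\qquad d_i(0,\theta)=\theta_i.$$
Put $c_0=e$. Once $s_{i-1}$ is known, put
$$c_i=\zeta_{i-1}(s_{i-1}b_{i-1})\,a_i^{-1}\simeq Z_{i-1}\sigma_{i-1}.$$
Let $\kappa_i$ be a normalized chart which straightens $S_ib_i^{-1}$ to $\mathfrak s_i$.

If $i$ is of type I, write $c_iP_i=\kappa_i^{-1}(\epsilon\Xi)$. By (4), $\Xi(0,\theta)=\sigma_i+\theta_i$. Set
$$s_i=\kappa_i^{-1}(\epsilon\,\pi_i\Xi),\qquad d_i=(1-\pi_i)\Xi.$$
When $d_i=0$, the arc of Lemma 2 runs from $c_ia_i$ to $s_ib_i$.

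If $i$ is of type II, set $s_i=\kappa_i^{-1}(\epsilon\sigma_i(\theta))$. Write $P_i=P'P''$, where $P'$ contains the factors of the needles strictly before $\tau_i$. Define $\gamma$ by
$$c_i\,P'\;g_i(\tau_i)\,\gamma\,g_i(\tau_i)^{-1}\,P''=s_i.\tag{5}$$
By (1) and (4), $\gamma\simeq v_*-A_i^{-1}\theta_i$, and $A_i^{-1}\theta_i\in N$. Let $d$ be given by Lemma 1, and put $d_i=A_id$. When $d_i=0$, insert a left translate of the arc of Lemma 1 at $\tau_i$, ahead of any other needle at that time. As in Lemma 2, this contributes the factor $g_i(\tau_i)\gamma g_i(\tau_i)^{-1}$. By (5), the resulting arc again runs from $c_ia_i$ to $s_ib_i$.

*Step 4: Contradiction.* As $\epsilon\to0$, the continuous map
$$\theta\mapsto\theta-(d_0,\dots,d_L)(\epsilon,\theta)$$
tends to $0$ uniformly on $\Delta$. For small $\epsilon$ it therefore maps $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\theta_\epsilon$, at which all the defects vanish. The corresponding arcs start at $a_0$, end on the manifolds $S_i$, and are linked by the jump maps.

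It remains to check that they avoid the sets $\Sigma_i$. Choose $\eta$ as in Lemma 3 for both ends of the $i$th arc, and so small that all needle times, including $\tau_i$, lie in $(t_i+2\eta,t_{i+1}-2\eta)$. The first and last pieces of the new arc, each of duration $\eta$, are time shifts of $c_ig_i(t)$ and $s_ig_i(t)$. Lemma 3 applies to them for small $\epsilon$.

Every other point of the new arc, including the points of the inserted pieces, has the form $c\,g_i(t)$ with $t\in[t_i+\eta,t_{i+1}-\eta]$, where $c\to e$ uniformly as $\epsilon\to0$. The compact set $g_i([t_i+\eta,t_{i+1}-\eta])$ is disjoint from the closed set $\Sigma_i$. So these points also avoid $\Sigma_i$ for small $\epsilon$.

We have obtained a hybrid trajectory. By (F1) and (4), its cost is
$$h(s_Lb_L)=h(b_L)+\epsilon\,h'\sigma_L(\theta_\epsilon)+o(\epsilon)\le h(b_L)-\epsilon+o(\epsilon).$$
This contradicts optimality. ∎

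### C. The Adjoint Process

*Proof of Theorem 1.* Adjoin the accumulated loss $\ell$ and the time $t$ to the state. On the group $G\times\mathbb R^2$ use the following data:

- velocities $(f_i,l_i,1)$ and initial state $(a_0,0,t_0)$;
- closed sets $\Sigma_i\times\mathbb R^2$;
- switching manifolds $S_i\times\mathbb R^2$ and jump maps $\zeta_i\times\mathrm{id}$;
- terminal manifold $S_L\times\mathbb R\times\{t_f\}$ and terminal cost $h+\ell$.

This is an equivalent free time Mayer problem. It inherits ***A1***–***A3***, with $N\times\mathbb R^2$ in place of $N$ in Definition 4.

Apply Proposition 1. By (3), the $\mathbb R^2$ components of the multipliers do not depend on $i$, and the $\ell$ component equals $\nu$. So the multipliers have the form $(\rho_i,\nu,-H_*)$. Since $\langle\lambda_i(t),g_i(t)^{-1}X\rangle=\langle\rho_i,Xg_i(t)^{-1}\rangle$, the equalities in (3) give (iii) and (iv).

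Nonnegativity on insertions and on deletions gives, respectively,
$$H_i(\lambda_i(t),\nu,u)\ge H_*\ \text{ for all }t,u,\qquad H_i(\lambda_i(t),\nu,u^o(t))\le H_*\ \text{ for a.e. }t.$$
The first inequality extends to the end points by continuity. Equality therefore holds in the second. If $\nu$ and all the $\rho_i$ vanished, then $H_*$ would vanish too, contrary to Proposition 1.

Fix any $t\in[t_i,t_{i+1}]$, and let $t'\to t$ through times at which a deletion is allowed. Applying (F2) to $\langle\rho_i,\mathrm{Ad}_g\xi\rangle$ gives
$$H_i(\lambda_i(t),\nu,u^o(t'))-H_*=\langle\lambda_i(t)-\lambda_i(t'),\delta g_i(t')\rangle=O(|t-t'|).$$
This completes (ii). Finally, (i) follows from $\frac d{dt}\mathrm{Ad}_g\xi=\mathrm{Ad}_g[\delta g,\xi]$. ∎

*Proof of Corollary 1.* The jump formula is (iii), since $T_{b_i}S_i=\ker d\phi_i(b_i)$.

Suppose that $\nu=0$. Then $\rho_L=0$ by (iv), and $H_*=0$ by (ii). Let $i$ be the largest index with $\rho_i\ne0$. By (iii), there is $\mu\ne0$ such that
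$$\langle\rho_i,\mathrm{Ad}_g\xi\rangle-\mu\,d\phi_i(g\xi)$$
vanishes for all $\xi$ when $g=b_i$. By (F2), this expression is $O(t_{i+1}-t)$ at $(g_i(t),\delta g_i(t))$. Its first term is zero a.e. by (ii). Integration gives $\phi_i(g_i(t))=O((t_{i+1}-t)^2)$, which contradicts (T). Hence $\nu>0$, and we rescale. ∎

## V. Converse Results

### A. Constraints of Infinite Codimension

The group $G$ is *locally $\mu$-convex* if for each seminorm $p$ there is a seminorm $q\ge p$ such that
$$p\big(\chi(\chi^{-1}(X_1)\cdots\chi^{-1}(X_n))\big)\le q(X_1)+\dots+q(X_n)$$
whenever the right side is at most $1$. This property does not depend on the chart [24]. It holds for Banach–Lie groups and for diffeomorphism groups of compact manifolds, all of which have exponential functions, see [22, Section 1] and [24].

On such a group, for each $p$ there is a seminorm $r\ge p$ such that every arc on $[0,1]$ starting at $e$ satisfies
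$$\sup_tp(\chi(g(t)))\le\int_0^1r(\delta g)\,dt\qquad\text{if the integral is at most }1.\tag{6}$$
This is the estimate of [24, Proposition 2]. To see it for arcs, use (F2) to choose $r\ge q$ with $q(d\chi(g\xi))\le r(\xi)$ for $g$ near $e$. For a fine partition $(\tau_j)$ of $[0,t]$, the elements $X_j=\chi(g(\tau_{j-1})^{-1}g(\tau_j))$ satisfy $q(X_j)\le\int_{\tau_{j-1}}^{\tau_j}r(\delta g)\,dt$, and (6) follows.

The next theorem extends Egorov's phenomenon [15] to every terminal manifold of infinite codimension.

**Theorem 2.** *Let $G$ be locally $\mu$-convex, with an exponential function and a separable metrizable Lie algebra. In each of the following cases there is a left invariant HOCP, with $L=0$ and $\Sigma_0=\emptyset$, which has an optimal trajectory violating the HMP.*

*(a) The terminal manifold is any prescribed submanifold $S$ having infinite codimension at some point. Here $U_0\subset\mathbb R$ may be taken compact and $f_0,l_0$ continuous.*

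*(b) The terminal manifold is a point, and the velocities include any prescribed closed subspace $D$ such that $\mathfrak g/D$ is infinite dimensional and has a continuous norm. Here the loss on $D$ may be taken to be a seminorm.*

*Proof.* (a) After a left translation we may assume that $e\in S$ and that $\mathfrak s=T_eS$ has infinite codimension. Let the normalized chart $\chi$ straighten $S$.

Choose $x_1,x_2,\dots$, linearly independent modulo $\mathfrak s$, which together with $\mathfrak s$ span a dense subspace. Define inductively
$$e_n=x_n-\sum_{k<n}e_k^*(x_n)\,e_k,$$
and choose $e_n^*\in\mathfrak g^*$ which vanishes on $\mathfrak s,e_1,\dots,e_{n-1}$ and satisfies $e_n^*(e_n)=1$. Then $e_k^*(e_n)=0$ for $k\ne n$. By metrizability we may rescale these pairs so that $e_n\to0$.

Take $a_0=e$, $[t_0,t_f]=[0,1]$, $h=0$ and $U_0=\{0\}\cup\{\pm1/n:n\ge1\}$. For positive numbers $\alpha_n\to0$, to be chosen below, put $f_0(0)=0$, $l_0(0)=0$ and
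$$f_0(\pm1/n)=\pm\alpha_ne_n,\qquad l_0(\pm1/n)=\alpha_n(1\pm2).$$
Consider a trajectory ending on $S$ which uses the control $\pm1/n$ for a total time $m_n^\pm$. Set
$$\ell=\sum_n\alpha_n(m_n^++m_n^-),\qquad y_n=\alpha_n(m_n^+-m_n^-)=\int_0^1e_n^*(\delta g)\,dt.$$
Its cost is $J=\ell+2\sum_ny_n$. We claim that
$$|y_n|\le C_n^2\ell^2,\tag{7}$$
with constants $C_n\ge1$ independent of the trajectory and of the sequence $(\alpha_k)$.

By (F2) there is a seminorm $p$, depending on $n$, such that
$$|e_n^*(d\chi(g\xi)-\xi)|\le p(\chi(g))\,p(\xi)\qquad\text{when }p(\chi(g))\le1.\tag{8}$$
Take $r$ from (6) and put $C_n=1+\sup_kr(e_k)$, so that $\int_0^1 r(\delta g)\,dt\le C_n\ell$. If $C_n\ell>1$, then $|y_n|\le\ell\le C_n\ell^2$. If $C_n\ell\le1$, then (6) applies and
$$\int_0^1e_n^*\big(d\chi(g\,\delta g)\big)\,dt=e_n^*(\chi(g(1)))=0,$$
so (8) gives $|y_n|\le(C_n\ell)^2$. This proves (7).

Since also $|y_n|\le\alpha_n$, we have $|y_n|\le C_n\sqrt{\alpha_n}\,\ell$. Choose the $\alpha_n$ so that $\sum_nC_n\sqrt{\alpha_n}\le1/4$. Then $J\ge\ell/2\ge0$, and the trajectory $g\equiv e$, $u\equiv0$ is optimal.

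Suppose that it satisfies the HMP. Then $\lambda_0\equiv\rho_0$ and $H_*=0$, and $\rho_0$ vanishes on $\mathfrak s$ by (iv). Condition (ii) at $u=-1/n$ gives $\nu\le-\langle\rho_0,e_n\rangle$, which tends to $0$. So $\nu=0$. Condition (ii) at $u=\pm1/n$ now gives $\langle\rho_0,e_n\rangle=0$ for all $n$. Hence $\rho_0=0$ by density, a contradiction.

(b) Repeat the construction with terminal manifold $\{e\}$, any normalized chart, and $D$ in place of $\mathfrak s$. Let $p_0$ be the seminorm on $\mathfrak g$ induced by the norm on $\mathfrak g/D$. By the Hahn–Banach theorem, each $e_n^*$ can be chosen bounded by a multiple of $p_0$. Applying (F2) to $p_0$ gives (8) with one seminorm $p$ for all $n$, up to a factor depending on $n$. Hence one seminorm $r$ serves for all $n$.

Adjoin the controls $v\in D$, with velocity $v$ and loss $r(v)$, and add their accumulated loss to $\ell$. Then (7) holds with larger constants, and $u\equiv0$ is again optimal. As before, $\nu=0$ and $\langle\rho_0,e_n\rangle=0$. By (ii), $\rho_0$ also vanishes on $D$, so $\rho_0=0$. ∎

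On these groups, Theorems 1 and 2(a) show that, for $L=0$ and $\Sigma_0=\emptyset$, a terminal manifold supports the HMP for all left invariant problems if and only if it has finite codimension everywhere.

In a Banach space it would suffice for the tangent space and the actuated directions to have finite codimension *together*. The following variant of the product counterexamples to the inverse function theorem (cf. [20]) shows that ***A2*** cannot be weakened in this way.

**Example 1.** Let $G=\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ under addition, with $L=0$, $\Sigma_0=\emptyset$ and $a_0=0$. Let $S_0$ be the smooth graph $\{(x,y):y_n=\sin x_n\text{ for all }n\}$. With controls $(v,s)\in\mathbb R^{\mathbb N}\times\mathbb R$, consider
$$\dot x=v,\qquad\dot y_n=ns,\qquad J=\int_0^1s\,dt.$$
The velocities contain $D=\mathbb R^{\mathbb N}\times\{0\}$, which is a topological complement of $T_0S_0$.

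Every admissible trajectory has $|nJ|=|\sin x_n(1)|\le1$ for all $n$, so $J=0$. Hence the zero trajectory is optimal. Conditions (ii) and (iv) force $\rho_0$ to vanish on $D$ and on $T_0S_0$, so $\rho_0=0$. Minimization over $s$ then forces $\nu=0$. Thus the HMP fails.

### B. Tangential Switchings

**Theorem 3.** *Let $G$ be finite dimensional and let $S\subset G$ be an embedded hypersurface. The following statements are equivalent.*

*(a) $S$ is a local coset at each of its points.*

*(b) In every left invariant HOCP on $G$, an optimal trajectory satisfies the HMP provided that each of its ends either lies outside $\Sigma_i$ or has a neighborhood in which $M\subset\Sigma_i=S$.*

*Proof.* Theorem 1, with condition (C), shows that (a) implies (b). Conversely, suppose that $S$ is not a local coset at $x$.

*Step 1: A nonzero bilinear form.* Let $\phi$ be a defining function for $S$ near $x$, and regard elements of $\mathfrak g$ as left invariant vector fields. For $b\in S$ near $x$, put $\mathfrak s(b)=b^{-1}T_bS$ and
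$$B_b(Y,X)=(YX\phi)(b),\qquad X,Y\in\mathfrak s(b).$$
This form represents the differential of the map $b\mapsto\mathfrak s(b)$ into the space of hyperplanes of $\mathfrak g$.

Suppose that $B_b=0$ for all $b$ near $x$. Then $\mathfrak s(b)$ equals a fixed hyperplane $\mathfrak s$ near $x$. The fields in $\mathfrak s$ are tangent to $S$, so $\mathfrak s$ is a subalgebra. Near $x$, the hypersurface $S$ is then an open part of a left coset of the corresponding connected subgroup. So $S$ is a local coset at $x$, a contradiction. We may therefore fix $b$ with $B:=B_b\ne0$.

*Step 2: A tangential arc.* Allowing a change in the sign of $\phi$, we find a compact set $F\subset\mathfrak s(b)$, a vector $Y\in\mathfrak s(b)$ and an arc $g$ with velocities in $F$ such that
$$B(Y,v)>0\ \text{ for }v\in F,\qquad g(0)=b,\qquad\phi(g(t))<0\ \text{ for small }t<0.\tag{9}$$

If $B(X,X)\ne0$ for some $X\in\mathfrak s(b)$, choose the sign of $\phi$ so that $B(X,X)<0$. Then take $F=\{X\}$, $Y=-X$ and $g(t)=b\exp(tX)$.

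Otherwise $B$ is skew symmetric. Choose $X,Y$ with $B(Y,X)>0$, and put $F=\{X+uY:|u|\le1\}$. Let $g$ solve $\delta g=X+ktY$ with $g(0)=b$. The function $\phi(g(t))$ and its first two derivatives vanish at $t=0$. Its third derivative there is
$$X^3\phi(b)+k\big(B(Y,X)+2B(X,Y)\big)=X^3\phi(b)-kB(Y,X).$$
Choosing $k$ to make this positive gives (9) on a short interval.

*Step 3: The counterexample.* Take coordinates $x^1,\dots,x^n$ on a neighborhood $V$ of $b$, centered at $b$, with $x^n=\phi$ and $\partial/\partial x^1=bY$ at $b$. Along the $x^1$ axis,
$$v\phi=x^1B(Y,v)+O((x^1)^2)$$
uniformly in $v\in F$. Shrink $V$ so that $v\phi<0$ on the negative $x^1$ axis for all $v\in F$. Choose $\eta>0$ so that $g([-\eta,0))\subset V\cap\{\phi<0\}$.

Consider three discrete states, with no jumps or losses, and with the following data.

| $i$ | velocities | $S_i$ | $\Sigma_i$ |
|---|---|---|---|
| 0 | a closed ball about $0\in\mathfrak g$ | $V\cap\{\phi<0\}$ | $\emptyset$ |
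| 1 | $F$ | $S\cap V$ | $(S\cap V)\cup(G\setminus V)$ |
| 2 | $\{0\}$ | $V\cap\{x^2=\dots=x^{n-1}=0\}$ | $\emptyset$ |

Let $a_0=g(-\eta)$, $t_f-t_0=3\eta$ and $h=x^1$.

In every hybrid trajectory, the arc of state $1$ stays in $\{\phi<0\}$ until it reaches $S_1\cap S_2$, which is the $x^1$ axis. It cannot arrive at a point with $x^1<0$, because near such a point $\phi$ decreases along the arc. Hence $J\ge0$. The trajectory which rests at $a_0$, follows $g$, and rests at $b$, each for the time $\eta$, is therefore optimal. It satisfies the proviso in (b).

Suppose that it satisfies the HMP. Condition (ii) gives $\rho_0=0$. Since $S_0$ is open, (iii) gives $\rho_1=0$. By (iii) again, $\lambda_2$ vanishes on $b^{-1}T_bS$. Condition (iv) with $X=\partial/\partial x^1$ now gives $\nu=0$. Then $\lambda_2$ also vanishes on $b^{-1}T_bS_2$. Since $T_bS+T_bS_2=T_bG$, all the multipliers are zero, a contradiction. ∎

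## VI. Fluid Example

We illustrate Theorem 1 with an autonomous switching of infinite codimension. Let $\Omega$ be a closed connected oriented Riemannian manifold with volume form $\omega$, and let $G=\mathrm{Diff}(\Omega)$. Then $\mathfrak g$ is the Fréchet space of smooth vector fields. Let $g(t)$ send the position of a fluid particle to its initial position. If the fluid has velocity field $v$, then $\delta g=-v$ and $a_0=e$.

Let the initial mass form be a volume form $\omega_0\ne\omega$ with the same total mass as $\omega$. The mass form at time $t$ is $g(t)^*\omega_0$.

In state $0$ every velocity field is allowed, and the loss is
$$l_0(v)=\tfrac12\int_\Omega\langle Av,v\rangle\,\omega,$$
where $A$ is a symmetric differential operator. The system switches, with no jump, when the density first becomes uniform:
$$\Sigma_0=S_0=\{g:g^*\omega_0=\omega\}.$$
In state $1$ the velocities form any nonempty set of divergence free fields and the loss is arbitrary. We take $\Sigma_1=\emptyset$, $S_1=G$ and any $C^1$ terminal cost.

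The set $S_0$ is a coset of the Lie subgroup of volume preserving diffeomorphisms [20], so (C) holds at the switching. State $0$ is finitely underactuated with $N=0$. Thus every optimal trajectory satisfies ***A1***–***A3***, however it approaches $S_0$.

If $\nu=0$, then (iv) gives $\rho_1=0$ and (ii) gives $\rho_0=0$. So we may take $\nu=1$. Minimizing $H_0$ gives, for a.e. $t<t_1$,
$$\langle\lambda_0(t),\xi\rangle=\int_\Omega\langle Av(t),\xi\rangle\,\omega,\qquad l_0(v(t))=-H_*.$$
By (iii), the adjoint jump annihilates the divergence free fields. The divergence is an open map from $\mathfrak g$ onto the smooth functions of mean zero. Hence there is a distribution $\Pi$ on $\Omega$ such that
$$\langle\lambda_0(t_1)-\lambda_1(t_1),\xi\rangle=\langle\Pi,\operatorname{div}\xi\rangle,\qquad\xi\in\mathfrak g.$$
The scalar multiplier of the finite dimensional jump condition is here replaced by an impulsive pressure $\Pi$.
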